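\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\pf}{\noindent{\bf Proof:}~}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Sharp Bounds on Risk Improvement\\ for the Selected Hazard Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of a common size $n\ge2$ are drawn from $k\ge2$ independent exponential populations, and the population with the largest sample total $Y_J$ is retained. Its hazard rate is to be estimated under the entropy loss. We determine how far the natural estimator $(n-1)/Y_J$ can be improved. Suppose that a competitor may exceed its risk by at most $\ep$ anywhere, and is to gain uniformly over the set where the hazard rates lie within a factor $B>1$ of one another. For fixed $n$, $k$ and $B$, the largest possible gain has the exact order
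\[
\{\ep\ln^2(1/\ep)\}^{1/2^{k-1}}\big/\{\ln(1/\ep)\}^{k-1}\qquad(\ep\to0).
\]
Thus each additional population halves the exponent of $\ep$. The bound holds for all estimators and is attained by an explicit one. In contrast, an estimator whose excess risk is controlled through the usual unbiased estimator of the risk difference gains only $O(\sqrt\ep)$. We also show that for every positive $c\ne n-1$ the risk of $c/Y_J$ can be lowered by a positive constant over the whole parameter space, and that the geometric mean estimators proposed earlier for this problem have unbounded risk.
\end{abstract}

\section{Introduction}
The same data are often used first to choose one of several populations and then to estimate a parameter of the chosen one. The choice itself is well understood; see Bahadur and Goodman \cite{BG} and Eaton \cite{Ea}. The estimation is more delicate. A buyer who life-tests components from several suppliers, and keeps the supplier with the longest average life, will tend to underestimate that supplier's failure rate. The effect is strongest when the suppliers are of similar quality. A correction helps in that case, but may do harm when they are very different. This paper finds the order of the best possible exchange between the help and the harm.

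Let $\Pi_1,\ldots,\Pi_k$, $k\ge2$, be independent exponential populations with unknown hazard rates $\us=(\sigma_1,\ldots,\sigma_k)\in(0,\infty)^k$. Let $Y_i$ be the total of $n\ge2$ observations from $\Pi_i$. Then $\sigma_1Y_1,\ldots,\sigma_kY_k$ are independent gamma variables with shape $n$ and scale $1$. The selected index $J$ is defined by $Y_J=\max_iY_i$; ties have probability zero. We estimate $\sigma_J$ under the entropy loss
\begin{equation}\label{loss}
L(\us,d)=\frac d{\sigma_J}-\ln\frac d{\sigma_J}-1,
\end{equation}
and write $R(\us,\delta)$ for the risk. By sufficiency and convexity, it is enough to consider estimators that are positive measurable functions of $\underline Y=(Y_1,\ldots,Y_k)$. The natural ones are $\delta_c=c/Y_J$, $c>0$. They include the maximum likelihood estimator $\delta_{ML}=n/Y_J$ and the estimator $\delta_{N2}=(n-1)/Y_J$, which is best scale equivariant when there is no selection. Put
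\[
\Delta(\us,\delta)=R(\us,\delta)-R(\us,\delta_{N2}),\qquad
\Omega_B=\{\us:\max_i\sigma_i\le B\min_i\sigma_i\}.
\]
The quantity we study is the largest gain on $\Omega_B$ that an excess risk of $\ep$ can buy,
\begin{equation}\label{G}
G(\ep)=\sup\Big\{\inf_{\us\in\Omega_B}[-\Delta(\us,\delta)]~:~\Delta(\us,\delta)\le\ep\ \text{ for all }\us\Big\}.
\end{equation}

Sackrowitz and Samuel-Cahn \cite{SS} developed the Bayes and minimax theory of estimation after selection. For the selected normal mean, Hwang \cite{Hw} obtained improvements in Bayes risk and Bolotskikh \cite{Bo} studied admissibility. The simulations of Fuentes and Gopal \cite{FG} display the exchange described above. For selected gamma scale parameters, Vellaisamy \cite{V92,V96} constructed dominating estimators from differential inequalities, and Nematollahi and Motamed-Shariati \cite{NM} treated the entropy loss. Masihuddin and Misra \cite{MM} improved several naive estimators of the logarithm of the selected scale when $k=2$. The selected hazard rate was taken up by Jha et al.\ \cite{J20} under quadratic loss, and by Jha et al.\ \cite{J21} under (\ref{loss}). The latter paper is our starting point. For $k=2$, it uses the technique of Brewster and Zidek \cite{BZ} to find the $\delta_c$ that are admissible within their own class. It also proposes to dominate $\delta_{N2}$ and $\delta_{ML}$ by adding a term based on the geometric mean of the $Y_i$, and reports simulated gains at points of $\Omega_5$. Constraints like the one in (\ref{G}) go back to Hodges and Lehmann \cite{HL}. In problems without selection they were studied by Efron and Morris \cite{EM}, Bickel \cite{Bi} and, recently, Koenker and Gu \cite{KG}. We know of no earlier determination of the order of (\ref{G}), or of its analogue for another selected parameter.

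Our main result is that, for fixed $n\ge2$, $k\ge2$ and $B>1$,
\begin{equation}\label{main}
G(\ep)\asymp\frac{\{\ep\ln^2(1/\ep)\}^{1/2^{k-1}}}{\{\ln(1/\ep)\}^{k-1}}\qquad\text{as }\ep\to0,
\end{equation}
where $\asymp$ means that the ratio of the two sides stays between positive constants. So a uniform gain $\eta$ on $\Omega_B$ always has a price, but apart from logarithms the price is only $\eta^{2^{k-1}}$. The exponent was suggested by the link between admissibility and recurrence found by Brown \cite{Br}. Since only the largest coordinate is estimated, the associated process resembles a random walk on an iterated comb, for which a similar halving of exponents is known (Cassi and Regina \cite{CR}). The proofs do not use this analogy.

Section 2 introduces statistics that detect near ties for first place, and uses them to improve $\delta_c$ uniformly for every $c\ne n-1$. Section 3 proves that no estimator can do better than (\ref{main}), and Section 4 constructs an estimator attaining it. Section 5 compares these results with the earlier methods. It shows that the estimators proposed in \cite{J21} have unbounded risk, and that the method behind them cannot reach (\ref{main}) when $k\ge3$. Section 6 contains closing remarks.

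\section{Some Inadmissibility Results}
Throughout, $C$ denotes a positive constant that may change from line to line. It and the constants in $O(\cdot)$ depend only on $n$ and $k$, and on $B$ or $c$ where these occur. For a vector $v$ we write $|v|=\max_i|v_i|$ and $\|v\|=\sum_i|v_i|$. The indicator function is $I(\cdot)$.

Put $X_i=\ln Y_i$, $\theta_i=-\ln\sigma_i$ and $T=\sigma_JY_J=e^{X_J-\theta_J}$. The variables $X_i-\theta_i$ are independent with density
\[
f(z)=\exp(nz-e^z)/\Gamma(n)
\]
and distribution function $F$. Let $g(z)=e^{-z}f(z)$, and let $\xi$ be an exponential variable with rate $n-1$. Direct calculation gives
\begin{equation}\label{ids}
g'(z)=\{(n-1)e^{-z}-1\}f(z),\qquad (n-1)g-g'=f,\qquad (n-1)g(z)=Ef(z+\xi).
\end{equation}
The loss of $\delta_c$ is at most the sum over $i$ of the losses of $c/Y_i$ for $\sigma_i$, so $\delta_c$ has bounded risk. Since $u-\ln(1+u)\le u^2$ for $u\ge-1/2$, every statistic $\phi$ with $|\phi|\le1/2$ satisfies
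\begin{equation}\label{diff}
R(\us,\delta_c(1+\phi))-R(\us,\delta_c)=E\Big[\frac{c\phi}T-\ln(1+\phi)\Big]\le E\Big[\Big(\frac cT-1\Big)\phi\Big]+E\phi^2 .
\end{equation}

For a nonempty set $S\subseteq\{1,\ldots,k\}$, define
\begin{equation}\label{pS}
p_S(\theta)=\int_{-\infty}^\infty\prod_{l\in S}f(t-\theta_l)\prod_{l\notin S}F(t-\theta_l)\,dt,\qquad p_j=\sum_{|S|=j}p_S,\qquad p_{k+1}=0,
\end{equation}
where $|S|$ is the size of $S$. One may regard $p_j$ as the density of a $j$-fold tie for first place. Each $p_j$ is bounded, $p_1=\sum_iP(J=i)=1$, and
\begin{equation}\label{pk}
p_k=\frac{\Gamma(nk)}{\Gamma(n)^k}\,\frac{(\sigma_1\cdots\sigma_k)^n}{(\sigma_1+\cdots+\sigma_k)^{nk}} .
\end{equation}

\begin{lem}\label{lemp}
For all $\theta,v\in\mathbb R^k$ and all nonempty $S$,
\begin{itemize}
\item[(i)] $|\ln p_S(\theta+v)-\ln p_S(\theta)|\le2nk|v|$;
\item[(ii)] $E[(n-1)/T-1]\le-2p_2/(nk)$.
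\end{itemize}
\end{lem}
\pf (i) We have $f'\le nf$, and integration gives $f\le nF$. So increasing the argument of $f$ or $F$ by $s\ge0$ multiplies its value by at most $e^{ns}$. Subtracting $|v|$ from every coordinate of $\theta+v$ does not change $p_S(\theta+v)$. After this subtraction, each of the $k$ arguments in (\ref{pS}) exceeds $t-\theta_l$ by an amount in $[0,2|v|]$. Hence $p_S(\theta+v)\le e^{2nk|v|}p_S(\theta)$. Now interchange $\theta$ and $\theta+v$.

(ii) Let $u_S(t)$ be the integrand in (\ref{pS}). By (\ref{ids}) and integration by parts,
\[
E\Big[\frac{n-1}T-1\Big]=\sum_i\int g'(t-\theta_i)\prod_{l\ne i}F(t-\theta_l)\,dt=-\sum_{|S|=2}\sum_{i\in S}\int e^{\theta_i-t}u_S(t)\,dt .
\]
For $i\in S$ we have $u_S'\le(nk-e^{t-\theta_i})u_S$. As $\int u_S'=0$, it follows that $\int e^{t-\theta_i}u_S\le nk\,p_S$. The Cauchy--Schwarz inequality then gives $\int e^{\theta_i-t}u_S\ge p_S/(nk)$.\eop

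We now define the tie statistics. Fix a smooth probability density $\omega$ supported in $[1,2]$, and let
\[
\chi(s)=\int_1^2u\,\omega(u)\sin(us)\,du=-\frac d{ds}\int_1^2\omega(u)\cos(us)\,du .
\]
Then $\chi$ is an odd Schwartz function with $\int_0^\infty\chi=1$. For $M\ge1$, put
\[
\kappa(s)=M\chi(Ms)e^{-s^2}I(s>0),\qquad \tilde\kappa=(n-1)\kappa+\kappa' .
\]
Since $\chi(0)=0$, the function $\kappa$ is Lipschitz on $\mathbb R$. We have $|\kappa|\le CM$, and the substitution $u=Ms$ gives
\begin{equation}\label{kap}
\begin{gathered}
\int\kappa=1+O(1/M),\qquad \int|\kappa(s)|(1+Ms)e^{2nks}\,ds\le C,\\
\int|\tilde\kappa(s)|e^{2nks}\,ds\le CM .
\end{gathered}
\end{equation}
For $1\le j\le k$, define
\begin{equation}\label{phi}
\phi_j=\sum_{|S|=j}\ \sum_{i\in S}\int_{-\infty}^\infty\tilde\kappa(X_i-t)\prod_{l\in S\setminus\{i\}}\kappa(t-X_l)\prod_{l\notin S}I(X_l<t)\,dt .
\end{equation}
The term indexed by $(S,i)$ vanishes unless $J=i$. Each $\phi_j$ is a symmetric, scale invariant function of $\underline Y$.

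\begin{lem}\label{lemphi}
Uniformly in $\us$ and $M\ge1$, for $1\le j\le k$,
\begin{itemize}
\item[(i)] $|\phi_j|\le CM^j$ and $E\phi_j^2\le CM^{j+1}p_j$;
\item[(ii)] $E[\phi_j/T]=jp_j\{1+O(1/M)\}$;
\item[(iii)] $E[\{(n-1)/T-1\}\phi_j]=-(j+1)p_{j+1}\{1+O(1/M)\}+O(Me^{-M})$.
\end{itemize}
\end{lem}
\pf (i) The $(S,i)$ term of (\ref{phi}) is at most $(\sup|\kappa|)^{j-1}\int|\tilde\kappa|\le CM^j$ in absolute value. The expectation of its absolute value is at most
\[
\int_{(0,\infty)^S}|\tilde\kappa(s_i)|\prod_{l\in S\setminus\{i\}}|\kappa(s_l)|\;p_S(\theta+v)\,ds ,
\]
where $v_i=-s_i$, $v_l=s_l$ for $l\in S\setminus\{i\}$, and $v_l=0$ otherwise. By Lemma \ref{lemp}(i) and (\ref{kap}), this is at most $CMp_S(\theta)$. Hence $E\phi_j^2\le CM^jE|\phi_j|\le CM^{j+1}p_j$.

(ii) Let $f_\pm(z)=\int_0^\infty\kappa(s)f(z\pm s)\,ds$. We use the following observation.
\begin{quote}
$(*)$ If some of the factors $f$ in (\ref{pS}) are replaced by $f_+$ or $f_-$, the integral becomes $p_S\{1+O(1/M)\}$.
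\end{quote}
Indeed, the new integral is $\int\prod_l\kappa(s_l)\,p_S(\theta+v)\,ds$, where $l$ runs over the replaced factors, $v_l=\mp s_l$ for these $l$, and $v_l=0$ otherwise. Lemma \ref{lemp}(i) gives $|p_S(\theta+v)/p_S(\theta)-1|\le2nk\|v\|e^{2nk\|v\|}$, so $(*)$ follows from (\ref{kap}).

Integration by parts and (\ref{ids}) give
\begin{equation}\label{fplus}
\int\tilde\kappa(s)g(z+s)\,ds=f_+(z),\qquad\int\tilde\kappa(s)g'(z+s)\,ds=f_+'(z).
\end{equation}
In the $(S,i)$ term we may replace $T$ by $e^{X_i-\theta_i}$. By independence,
\[
E[\phi_j/T]=\sum_{|S|=j}\sum_{i\in S}\int f_+(t-\theta_i)\prod_{l\in S\setminus\{i\}}f_-(t-\theta_l)\prod_{l\notin S}F(t-\theta_l)\,dt,
\]
and (ii) follows from $(*)$.

(iii) In the same way, the expectation in (iii) equals
\begin{equation}\label{lin}
\sum_{|S|=j}\sum_{i\in S}\int f_+'(t-\theta_i)\prod_{l\in S\setminus\{i\}}f_-(t-\theta_l)\prod_{l\notin S}F(t-\theta_l)\,dt .
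\end{equation}
The kernel was chosen to make $f_+'$ and $f_-'$ exponentially close. Because $\chi$ is odd,
\[
f_+'(z)-f_-'(z)=M\int_1^2u\,\omega(u)\,\mathrm{Im}\Big\{\int_{-\infty}^\infty e^{\mathrm iMus}e^{-s^2}f'(z+s)\,ds\Big\}\,du .
\]
The function $f'$ is entire. It is bounded on the strip $|\mathrm{Im}\,z|\le1$, since $\cos1>0$. Moving the inner integral to the line $\mathrm{Im}\,s=1$ shows that $\sup_z|f_+'(z)-f_-'(z)|\le CMe^{-M}$.

Let $j\ge2$. Since $\sup|f_-|\le C$ and $\int|f_-|\le C$, replacing $f_+'$ by $f_-'$ in (\ref{lin}) causes an error $O(Me^{-M})$. The sum over $i\in S$ then produces the derivative of $\prod_{l\in S}f_-(t-\theta_l)$. Integrating by parts, we obtain
\[
-\sum_{|S|=j}\ \sum_{r\notin S}\int f(t-\theta_r)\prod_{l\in S}f_-(t-\theta_l)\prod_{l\notin S\cup\{r\}}F(t-\theta_l)\,dt .
\]
For $j=1$, integration by parts applies directly to (\ref{lin}) and gives the same expression with $f_+$ in place of $f_-$. Each set of size $j+1$ occurs $j+1$ times as $S\cup\{r\}$, and the sum is empty for $j=k$. So (iii) follows from $(*)$.\eop

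\begin{thm}\label{thmc}
Let $n,k\ge2$ and $c>0$, and suppose that $a=c-(n-1)\ne0$. There are $M\ge1$ and $\tau>0$, depending only on $n$, $k$ and $c$, such that
\[
\delta_c^*=\frac c{Y_J}\Big(1-\tau\sum_{j=1}^ka^{-j}\phi_j\Big)
\]
is positive and satisfies $R(\us,\delta_c^*)\le R(\us,\delta_c)-\tau/4$ for all $\us$.
\end{thm}
\pf Let $\Phi=\sum_{j=1}^ka^{-j}\phi_j$. The $p_j$ are bounded, so parts (ii) and (iii) of Lemma \ref{lemphi} give
\[
E\Big[\Big(\frac cT-1\Big)\Phi\Big]=\sum_{j=1}^k\big\{a^{1-j}jp_j-a^{-j}(j+1)p_{j+1}\big\}+O(1/M)=1+O(1/M).
\]
Fix $M$ so that this is at least $1/2$ for all $\us$. Choose $D\ge1$ with $|\Phi|\le D$, and let $\tau=1/(4D^2)$. Then $|\tau\Phi|\le1/4$, and by (\ref{diff}) the risk difference is at most $-\tau/2+\tau^2D^2=-\tau/4$.\eop

\begin{rem}
Taking $c=n$ gives an estimator that dominates $\delta_{ML}$ with a uniform margin. The theorem also covers every estimator other than $\delta_{N2}$ that Theorem 2.1 of \cite{J21} finds to be admissible within the class $\{\delta_c\}$.
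\end{rem}

The remaining case $c=n-1$ behaves differently, as the next section shows.

\section{A Lower Bound Result}
In this section and the next, $\ep$ is small, $M=\ln(1/\ep)$, and
\[
b_0=\ep,\qquad b_j=(\ep M^2)^{1/2^j}M^{-j}\quad(1\le j\le k-1).
\]
Thus $b_{k-1}$ is the right side of (\ref{main}), and
\begin{equation}\label{rec}
b_1^2=b_0,\qquad M^{j+1}b_j^2=b_{j-1}\quad(2\le j\le k-1).
\end{equation}
We use a quantitative form of the method of Blyth \cite{Bl}. We construct a prior that gives $\Omega_B$ mass at least of order $\ep/b_{k-1}$, and for which the Bayes risk of $\delta_{N2}$ is within $C\ep$ of the minimum. To obtain the correct power of $M$, we first choose the marginal density of the data and then recover the prior from it. This is done with a deconvolution kernel, of the kind used in density estimation by Stefanski and Carroll \cite{SC}.

\begin{lem}\label{lemq}
For every $\nu\ge1$ there are a probability density $\rho$ and a real function $q$ on $\mathbb R$ such that
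\[
q*f=\rho,\qquad\int q=1,\qquad|q(s)|\le Ce^{3\nu-2|s|},\qquad\int|s|^r\rho(s)\,ds\le C\nu^{-r}\quad(1\le r\le k).
\]
\end{lem}
\pf Fix a nonzero Schwartz function $\rho_0\ge0$ whose Fourier transform is supported in $[-1,1]$. Let $\rho(s)=\gamma_\nu\,\nu\rho_0(\nu s)e^{-s^2}$, where $\gamma_\nu$ is the normalizing constant. Then $\gamma_\nu\le\gamma_1$, which gives the moment bounds.

The transform $\hat\rho(\zeta)=\int e^{\mathrm i\zeta s}\rho(s)\,ds$ is entire. It is an integral of the functions $e^{-(\zeta-\nu v)^2/4}$, $|v|\le1$, against a measure of total variation at most $C\nu$. Hence, on the strip $|\mathrm{Im}\,\zeta|\le2$,
\[
|\hat\rho(\zeta)|\le C\nu\exp\{-(|\mathrm{Re}\,\zeta|-\nu)_+^2/4\}.
\]
The transform of $f$ is $\Gamma(n+\mathrm i\zeta)/\Gamma(n)$. Its reciprocal is entire, and by Stirling's formula is bounded by $Ce^{2|\mathrm{Re}\,\zeta|}$ on the same strip. So $Q(\zeta)=\hat\rho(\zeta)\Gamma(n)/\Gamma(n+\mathrm i\zeta)$ is entire, and the integral of $|Q|$ along any horizontal line in the strip is at most $Ce^{3\nu}$. Let $q$ be the inverse Fourier transform of $Q$. It is real, and shifting the contour to $\mathrm{Im}\,\zeta=\pm2$ gives the bound on $|q|$. Finally, $\int q=Q(0)=1$, and $q*f$ and $\rho$ have the same transform.\eop

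\begin{thm}\label{thmlow}
Let $n,k\ge2$ and $B>1$. There are positive constants $C$ and $\ep_0$, depending only on $n$, $k$ and $B$, with the following property. If $0<\ep\le\ep_0$, $\eta>0$, and an estimator $\delta$ satisfies
\[
\Delta(\us,\delta)\le\ep\ \text{ for all }\us,\qquad\Delta(\us,\delta)\le-\eta\ \text{ for all }\us\in\Omega_B,
\]
then $\eta\le Cb_{k-1}$.
\end{thm}
\pf {\it Step 1: the prior.} Put $\lambda_j=b_{j-1}/b_j$ for $1\le j\le k-1$. Then $\lambda_1=\sqrt\ep$, and $\lambda_j=M(\ep M^2)^{1/2^j}$ for $j\ge2$. By (\ref{rec}),
\begin{equation}\label{lam}
\lambda_1\cdots\lambda_{k-1}=\frac{\ep}{b_{k-1}},\qquad\lambda_1\cdots\lambda_{j-1}\lambda_j^2=\ep M^{j+1}\quad(2\le j\le k-1).
\end{equation}
Let $\lambda=\lambda_{k-1}$ and $\nu=2^{-k}M/(4k)$. For small $\ep$ we have $\nu\ge1$ and
\[
\lambda_1\le\cdots\le\lambda_{k-1}=\lambda\le\ep^{1/2^k}=e^{-4k\nu}\le1/8 .
\]
For $w\in\mathbb R^k$ with ordered coordinates $w_{(1)}\ge\cdots\ge w_{(k)}$, define
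\[
V(w)=\sum_{j=1}^{k-1}\lambda_j(w_{(j)}-w_{(j+1)})+\lambda_1|w_{(k)}| ,
\]
and let $\pi_0$ be the probability density proportional to $e^{-V}$. Under $\pi_0$, the spacings $w_{(j)}-w_{(j+1)}$ are independent exponential variables with rates $\lambda_j$. The slope of $V$ in the coordinate of rank $j$ is
\begin{equation}\label{slope}
\lambda_1\ \ (j=1),\qquad\lambda_j-\lambda_{j-1}\ \ (1<j<k),\qquad-\lambda_{k-1}\pm\lambda_1\ \ (j=k).
\end{equation}
In particular, $|V(w+v)-V(w)|\le2\lambda\|v\|$.

Take $\rho$ and $q$ from Lemma \ref{lemq}, and set
\[
\pi(\theta)=\int_{\mathbb R^k}\pi_0(\theta-s)\prod_{l=1}^kq(s_l)\,ds .
\]
Since $\int q=1$ and $e^{2\lambda\|s\|}-1\le2\lambda e^{\|s\|}$,
\[
\Big|\frac{\pi(\theta)}{\pi_0(\theta)}-1\Big|\le2\lambda\Big(\int|q(s)|e^{|s|}\,ds\Big)^k\le C\lambda e^{3k\nu}\le Ce^{-k\nu}\le\frac12
\]
for small $\ep$. Hence $\pi$ is a probability density, which we use as the prior for $\theta$. If all spacings of $\theta$ are at most $(\ln B)/k$, then $\us\in\Omega_B$. So, by (\ref{lam}),
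\begin{equation}\label{mass}
P_\pi(\us\in\Omega_B)\ge\frac12\prod_{j=1}^{k-1}\big(1-e^{-\lambda_j(\ln B)/k}\big)\ge\frac{\ep}{Cb_{k-1}} .
\end{equation}
Because $q*f=\rho$, the marginal density of $X=(X_1,\ldots,X_k)$ is
\begin{equation}\label{marg}
m(x)=E\pi_0(x-Z),
\end{equation}
where $Z$ has independent coordinates with density $\rho$. We take $Z$ independent of $\xi$.

\smallskip
{\it Step 2: reduction to an integral.} Let $e_i$ be the $i$th unit vector, and let $\mathcal X_i$ be the set of $x$ whose largest coordinate is $x_i$. By the last identity in (\ref{ids}), for $x\in\mathcal X_i$ the posterior mean of $(n-1)/T$ is
\[
H(x)=\frac{Em(x+\xi e_i)}{m(x)}\ge Ee^{-2\lambda\xi}\ge\frac12 .
\]
Write $\delta=u\,\delta_{N2}$. Both estimators have bounded risk. The posterior mean of the difference of their losses is
\[
(u-1)H-\ln u\ \ge\ 1-H+\ln H\ \ge\ -\frac{(H-1)^2}H\ \ge\ -2(H-1)^2 .
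\]
Therefore
\begin{equation}\label{bayes}
E_\pi\Delta(\us,\delta)\ge-2\sum_{i=1}^k\mathcal D_i,\qquad
\mathcal D_i=\int_{\mathcal X_i}\frac{\{Em(x+\xi e_i)-m(x)\}^2}{m(x)}\,dx .
\end{equation}

{\it Step 3: $\mathcal D_i\le C\ep$.} Let $U(w)=V(w+\xi e_i)-V(w)$. By (\ref{marg}) and the Cauchy--Schwarz inequality, the integrand of $\mathcal D_i$ is at most
\[
E\big[\pi_0(x-Z)\{e^{-U(x-Z)}-1\}^2\big].
\]
Since $|U|\le2\lambda\xi\le\xi/4$, we have $(e^{-U}-1)^2\le e^{\xi/2}U^2$. Substitute $w=x-Z$. If $x\in\mathcal X_i$, then $w_{(1)}-w_i\le2|Z|$. Hence
\begin{equation}\label{Di}
\mathcal D_i\le E\Big[e^{\xi/2}\int U(w)^2\,I(w_{(1)}-w_i\le2|Z|)\,\pi_0(w)\,dw\Big].
\end{equation}
We claim that, when $w_{(1)}-w_i\le2|Z|$,
\begin{equation}\label{U}
|U(w)|\le2\lambda_1\xi+4|Z|\sum_{j=2}^{k-1}\lambda_j\,I(w_{(1)}-w_{(j)}\le2|Z|).
\end{equation}
If $k=2$, or if $w_i$ has rank one, this is immediate from (\ref{slope}). Otherwise, let $j\ge2$ be the smaller of $k-1$ and the rank of $w_i$. Then $w_{(1)}-w_{(j)}\le2|Z|$. As $w_i$ increases, it travels at most $2|Z|$ before it becomes the largest coordinate. On this stretch the slope of $V$ is at most $2\lambda_j$ in absolute value, and afterwards it is $\lambda_1$. This proves (\ref{U}).

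The spacings are independent exponentials, so $\pi_0$ gives the set $\{w_{(1)}-w_{(j)}\le s\}$ mass at most $\lambda_1\cdots\lambda_{j-1}s^{j-1}$. Also $E[(1+\xi^2)e^{\xi/2}]<\infty$, as $n-1\ge1$. Inserting (\ref{U}) in (\ref{Di}), and using Lemma \ref{lemq} and (\ref{lam}), we get
\[
\mathcal D_i\le C\lambda_1^2+C\sum_{j=2}^{k-1}\lambda_1\cdots\lambda_{j-1}\lambda_j^2\,E|Z|^{j+1}\le C\ep+C\ep\sum_{j=2}^{k-1}\Big(\frac M\nu\Big)^{j+1}\le C\ep .
\]

{\it Step 4: conclusion.} By (\ref{bayes}), Step 3 and the assumptions on $\delta$,
\[
-C\ep\le E_\pi\Delta(\us,\delta)\le\ep-\eta\,P_\pi(\us\in\Omega_B).
\]
Together with (\ref{mass}), this gives $\eta\le Cb_{k-1}$.\eop

Letting $\ep\to0$ and recalling Theorem \ref{thmc}, we obtain the following.

\begin{cor}
Let $n,k\ge2$ and $c>0$. There is an estimator $\delta$ with
\[
\sup_{\us}\{R(\us,\delta)-R(\us,\delta_c)\}<0
\]
if and only if $c\ne n-1$.
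\end{cor}

\section{Improved Estimators}
We now attain the bound of Theorem \ref{thmlow}. Inflating $\delta_{N2}$ by a relative amount of order $\sqrt\ep$ costs at most order $\ep$, and gains order $\sqrt\ep$ wherever two populations compete for first place. This gain can pay for the second moment of a much larger correction $b_2\phi_2$, which in turn gains wherever three populations compete. That gain pays for $b_3\phi_3$, and so on. The recursion (\ref{rec}) balances each cost against the preceding gain.

\begin{thm}\label{thmup}
Let $n,k\ge2$. There are positive constants $\tau$ and $\ep_0$, depending only on $n$ and $k$, with the following property. For $0<\ep\le\ep_0$, form the statistics (\ref{phi}) with $M=\ln(1/\ep)$. Then
\[
\delta^{(\ep)}=\frac{n-1}{Y_J}\Big\{1+\tau\Big(nk\sqrt\ep+\sum_{j=2}^{k-1}b_j\phi_j\Big)\Big\}
\]
is positive, and for all $\us$,
\begin{equation}\label{up}
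\Delta(\us,\delta^{(\ep)})\le\ep-\tau\,b_{k-1}\,\frac{\Gamma(nk)}{\Gamma(n)^k}\,\frac{(\sigma_1\cdots\sigma_k)^n}{(\sigma_1+\cdots+\sigma_k)^{nk}} .
\end{equation}
\end{thm}
\pf Let $0<\tau\le1/2$, and write $\delta^{(\ep)}=\delta_{N2}(1+\phi)$. For each $j\ge1$, $b_jM^j\to0$ as $\ep\to0$. So Lemma \ref{lemphi}(i) gives $|\phi|\le1/2$ for small $\ep$, and (\ref{diff}) applies.

For the linear term, use Lemma \ref{lemp}(ii) for the constant part of $\phi$, and Lemma \ref{lemphi}(iii) for the rest. For small $\ep$, the factors $1+O(1/M)$ there are at least $1/2$. Since $e^{-M}=\ep$,
\[
E\Big[\Big(\frac{n-1}T-1\Big)\phi\Big]\le-\tau\sum_{j=1}^{k-1}b_jp_{j+1}+C\ep M\sum_{j=2}^{k-1}b_j\le-\tau\sum_{j=1}^{k-1}b_jp_{j+1}+\frac\ep2 .
\]
For the quadratic term, Lemma \ref{lemphi}(i), $p_1=1$ and (\ref{rec}) give
\[
E\phi^2\le C_1\tau^2\Big(b_1^2+\sum_{j=2}^{k-1}b_j^2M^{j+1}p_j\Big)=C_1\tau^2\sum_{j=1}^{k-1}b_{j-1}p_j ,
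\]
where $C_1$ depends only on $n$ and $k$. Take $\tau=\min(1/2,1/C_1)$. Then
\[
\Delta(\us,\delta^{(\ep)})\le\frac\ep2+\tau\sum_{j=1}^{k-1}(b_{j-1}p_j-b_jp_{j+1})=\frac\ep2+\tau\ep-\tau b_{k-1}p_k ,
\]
and (\ref{up}) follows from (\ref{pk}).\eop

\begin{cor}\label{cormain}
Fix $n,k\ge2$ and $B>1$.
\begin{itemize}
\item[(i)] Relation (\ref{main}) holds.
\item[(ii)] Among the estimators with $\Delta(\us,\delta)\le-\eta$ on $\Omega_B$, the infimum of $\sup_{\us}\Delta(\us,\delta)$ has the exact order
\[
\psi(\eta)=\eta^{2^{k-1}}\{\ln(1/\eta)\}^{(k-1)2^{k-1}-2}\qquad(\eta\to0).
\]
\end{itemize}
\end{cor}
\pf On $\Omega_B$, the last fraction in (\ref{up}) is at least $(kB)^{-nk}$. Since $\ep=o(b_{k-1})$, part (i) follows from Theorems \ref{thmlow} and \ref{thmup}. For (ii), put $\ep=t\psi(\eta)$ with $t>0$ fixed. As $\eta\to0$, we have $M\sim2^{k-1}\ln(1/\eta)$, so $b_{k-1}/\eta$ tends to $t^{1/2^{k-1}}$ times a positive constant depending only on $k$. Apply Theorem \ref{thmup} with $t$ large, and Theorem \ref{thmlow} with $t$ small.\eop

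\begin{rem}
The estimator $\delta^{(\ep)}$ does not depend on $B$, so it has the optimal order for every fixed $B>1$ at once. It is symmetric and scale equivariant, while Theorem \ref{thmlow} assumes neither property.
\end{rem}

\section{Risk Comparisons}
We compare $\delta^{(\ep)}$ with the estimators and methods used earlier. For $c=n-1$ and $c=n$, Remarks 4.3 and 4.4 of \cite{J21} (arXiv version) state that $\delta_c$ is dominated by
\[
\delta_c^I=\frac c{Y_J}+\frac\beta{(Y_1\cdots Y_k)^{1/k}}
\]
for small $\beta>0$. This fails when the hazard rates are far apart.

\begin{lem}
For $n,k\ge2$ and $c,\beta>0$, the risk of $\delta_c^I$ is unbounded. In particular, $\delta_c^I$ does not dominate $\delta_c$.
\end{lem}
\pf Let $\us=(1,s,\ldots,s)$, and write $Y_i=T_i/\sigma_i$ with gamma variables $T_i$ that do not depend on $s$. Almost surely, $J=1$ for all large $s$, and then
\[
\delta_c^I/\sigma_J\ge\beta s^{(k-1)/k}(T_1\cdots T_k)^{-1/k}\to\infty .
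\]
By Fatou's lemma the risk tends to infinity, while that of $\delta_c$ is bounded.\eop

One might try to repair this within the method of differential inequalities. Let $Y_{(2)}$ be the second largest total, and let $\underline Y^{[y]}$ be $\underline Y$ with $Y_J$ replaced by $y$. The method, as used in \cite{V96,J21}, controls $\Delta$ by a pointwise bound on its unbiased estimator
\[
\hat\Delta=Y_J^{1-n}\int_{Y_{(2)}}^{Y_J}(\delta-\delta_{N2})(\underline Y^{[y]})\,y^{n-1}\,dy-\ln\frac{\delta(\underline Y)}{\delta_{N2}(\underline Y)} .
\]
Unbiased risk estimates are known to miss some improvements in the normal means problem (Moore and Brook \cite{MB}). The next theorem measures how much they miss here.

\begin{thm}\label{thmure}
Let $n,k\ge2$ and $0<\ep\le1$. If $\hat\Delta\le\ep$ almost everywhere, then
\[
-\Delta(\us,\delta)\le\frac{3\sqrt{nk\ep}}{n-1}\qquad\text{for all }\us .
\]
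If $\hat\Delta\le0$ almost everywhere, then $\delta=\delta_{N2}$ almost everywhere.
\end{thm}
\pf Write $\delta=\delta_{N2}(1+\phi)$ with $\phi>-1$. Fix $i$ and the coordinates $x_l$, $l\ne i$, and let $x^*$ be the largest of these. Regard $\phi$ as a function of $t=x_i>x^*$. Then
\[
\hat\Delta=A(t)-\ln\{1+\phi(t)\},\qquad A(t)=(n-1)\int_{x^*}^te^{-(n-1)(t-s)}\phi(s)\,ds .
\]
For almost every choice of the fixed coordinates, $\hat\Delta\le\ep$ for almost every $t$. Then $A$ is finite and locally absolutely continuous, $A(x^*)=0$, and almost everywhere
\[
A'=(n-1)(\phi-A)\ge(n-1)h(A),\qquad h(v)=e^{v-\ep}-1-v .
\]
The inequality $e^u-1-u\ge u^2/(2+|u|)$, with $u=v-\ep$, shows that $h(v)>0$ for $|v|>3\sqrt\ep$. So $A$ is increasing wherever $|A|>3\sqrt\ep$, and it cannot fall below $-3\sqrt\ep$. If $A(t_0)>3\sqrt\ep$, then for every $t>t_0$,
\[
(n-1)(t-t_0)\le\int_{A(t_0)}^\infty\frac{dv}{h(v)}<\infty,
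\]
which is impossible. Hence $|A|\le3\sqrt\ep$.

Now regard $A$ as a statistic, taking $i=J$. Fubini's theorem and the last identity in (\ref{ids}) give $E[(n-1)\phi/T]=EA$. Since $A$ is bounded and $A'$ is bounded below, we may integrate by parts in $t$ to get $E[\phi-A]=E[A(T-n)]/(n-1)$. Also $E(T-n)^2\le\sum_iE(\sigma_iY_i-n)^2=nk$. Therefore
\[
-\Delta(\us,\delta)=E[\ln(1+\phi)-A]\le E[\phi-A]\le\frac{3\sqrt\ep\,\sqrt{nk}}{n-1}.
\]
If $\hat\Delta\le0$, then $|A|\le3\sqrt\ep$ for every $\ep\in(0,1]$. So $A=0$, and hence $\phi=0$, almost everywhere.\eop

\begin{rem}
Changing the constant $c$ does no better. Let $u=c/(n-1)$, so that $\Delta(\us,\delta_c)=(u-1)E[(n-1)/T]-\ln u$. The expectation lies in $[0,1]$ by Lemma \ref{lemp}(ii), and tends to $1$ along $\us=(1,s,\ldots,s)$ as $s\to\infty$. So an excess risk of at most $\ep\le1$ forces $u-1-\ln u\le\ep$, and the gain is $O(\sqrt\ep)$.
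\end{rem}

Table 5.1 lists the orders for small $k$. The two earlier methods miss the optimal order for every $k\ge3$.

\begin{center}
{\bf Table 5.1: Orders for fixed $n\ge2$ and $B>1$, with $M=\ln(1/\ep)$}\\[2mm]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c||c|}
\hline
$k$ & Gain from $\delta_c$ or $\hat\Delta\le\ep$ & Best gain $G(\ep)$ & Least price of a gain $\eta$\\
\hline
2 & $O(\ep^{1/2})$ & $\ep^{1/2}$ & $\eta^2$\\
3 & $O(\ep^{1/2})$ & $\ep^{1/4}M^{-3/2}$ & $\eta^4\ln^6(1/\eta)$\\
4 & $O(\ep^{1/2})$ & $\ep^{1/8}M^{-11/4}$ & $\eta^8\ln^{22}(1/\eta)$\\
5 & $O(\ep^{1/2})$ & $\ep^{1/16}M^{-31/8}$ & $\eta^{16}\ln^{62}(1/\eta)$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}
Under the entropy loss, $(n-1)/Y_J$ is the only estimator of the form $c/Y_J$ whose risk cannot be lowered by a constant over the whole parameter space. For this estimator we have found the exact order, including the logarithmic factor, of the uniform gain on $\Omega_B$ that a small excess risk can buy. For $k\ge3$ this order is beyond the reach of pointwise bounds on the unbiased estimator of the risk difference. The orders refer to $\ep\to0$ with $n$, $k$ and $B>1$ fixed. The constants have not been optimized, and we make no claim about the size of the gain at moderate $\ep$. The leading constant in (\ref{main}), its dependence on $n$ and $k$, and the case $B=1$ are not settled here.

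\end{document}
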